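# Sharp Bounds on the Wire Length of Capacity-Achieving Parity-Check Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place the $n$ bits of a binary linear code on a $d$-dimensional cubic grid and require every parity check to fit in a translate of a convex window of volume $N$. The code is used with maximum-likelihood decoding on a binary-input symmetric channel with finitely many outputs and capacity $0<C<1$. We derive two lower bounds on $N$ that hold for every such code, and we construct codes that meet them up to constant factors. For a gap to capacity $\epsilon\to0$ with $\epsilon\sqrt n\to\infty$, the least volume that allows reliable transmission has order $\ln n+\ln^{3/2}(1/\epsilon)$ in the plane. For $d\ge3$ it has order $\ln n$, regardless of the gap. For the binary symmetric channel in the plane we also find the constant: as long as $\ln(1/\epsilon)=o(\ln^{2/3}n)$, the least volume is $(1+o(1))\,V\ln n/(2(1-C)^2)$, where $V$ is the channel dispersion.

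## I. Introduction

We consider transmission with a binary linear code whose Tanner graph has to be laid out with short wires. The $n=L^d$ code bits occupy the sites of $\Lambda=\{1,\dots,L\}^d$. Fix a compact convex set $K\subset\mathbb R^d$ with the origin in its interior. A code has *window volume* $N=r^d\,\mathrm{vol}(K)$ if it has a parity-check matrix in which every row is supported in a translate of $rK$. When $K$ is the unit ball of a norm, this says that the check nodes can be placed so that no wire is longer than $r$. The checks are otherwise arbitrary. There are no punctured or auxiliary variables.

The channel $W$ is binary-input, memoryless and symmetric. It has a finite output alphabet and capacity $C\in(0,1)$ bits. Put $H=1-C$. For input $X_j$ and output $Y_j$ at site $j$, let
$$Z_j=\log_2\frac{W(Y_j|0)+W(Y_j|1)}{W(Y_j|X_j)},\qquad \xi_j=Z_j-H .$$
Whichever word is sent, the $Z_j$ are iid, bounded and nonnegative. Their mean is $H$ and their variance is the dispersion $V>0$. We write $Z(A)$ and $\xi(A)$ for sums over a set $A$.

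Let $P(\mathcal C)$ be the block error probability of a code $\mathcal C$ under maximum-likelihood (ML) decoding. Fix $\delta\in(0,1)$. We are interested in $N^*(n,R)$, the infimum of the window volumes of codes with rate at least $R$ and $P(\mathcal C)\le\delta$. Limits are taken as $L\to\infty$. Positive constants $c,c_1,\dots$ may depend on $W$, $d$, $K$ and other fixed parameters, and $c$ may change from line to line.

Suppose that $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$. We prove that
$$N^*(n,C-\epsilon)=\begin{cases}\Theta\big(\ln n+\ln^{3/2}(1/\epsilon)\big),& d=2,\\ \Theta(\ln n),& d\ge3.\end{cases}\tag{1}$$
If in addition $d=2$, the channel is a binary symmetric channel (BSC), and $\ln(1/\epsilon)=o(\ln^{2/3}n)$, then
$$N^*(n,C-\epsilon)=(1+o(1))\,\frac{V}{2H^2}\,\ln n.\tag{2}$$
On a line, the coefficient of $\ln n$ diverges as the rate approaches capacity. In the plane it stays bounded until the gap is as small as $\exp(-\Theta(\ln^{2/3}n))$. In three dimensions it stays bounded even at the optimal second-order coding rate.

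## II. Review

Gallager [1] showed that codes of bounded check degree stay away from capacity. Sason and Urbanke [2] proved that a gap $\epsilon$ forces a density of order $\ln(1/\epsilon)$ on every individual code. Kudekar and Urbanke [3] obtained a counterpart for lossy compression with low-density generator-matrix codes. They observed that sparse generators force codewords to cluster, and they bounded the effect by counting, without averaging over an ensemble. We start from that observation. In our setting the clusters are the subcodes supported on regions of the grid.

These bounds, like those of Mazumdar, Chandar and Wornell [4] on local repair and update, concern degrees and ignore the layout. The cost of wiring low-density parity-check (LDPC) decoders is studied in [5], [6].

On a line, short wires give a convolutional code, and the classical error bounds of Viterbi [7] apply. Forney [8] expressed these as an optimization over block codes. Formula (3) below is a $d$-dimensional version of his construction. For the plane, the basic limitation concerns the minimum distance.

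**Theorem 1 (Bravyi, Poulin, Terhal [9]).** *A binary code with $2^k$ words and minimum distance $d_{\min}$, defined on a square grid of $n$ bits by constraints of bounded diameter, satisfies $k\sqrt{d_{\min}}=O(n)$.*

Their argument also produces codewords in small regions, so the order $\ln n$ at a fixed rate is to be expected. To our knowledge, the constant in (2) and the dependence on the gap in (1) are new.

Imry and Ma [10] explained why two dimensions are special for magnets in a random field: there the fluctuations in a region are comparable to its perimeter. Gullans et al. [11] applied this heuristic to random local encoding circuits on the quantum erasure channel. The exact size of the effect comes from the matching theorem of Leighton and Shor [12], with higher dimensions treated by Shor and Yukich [13]. We use the planar estimate in the form given by Ding and Wirth [14].

### A. Outline

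A code of rate $R$ has $1-R$ independent checks per site. A region shaped like the reflected window, with volume $u^dN$, therefore meets at most $(1-R)(1+u)^dN$ of them on average. If $u$ is large enough, the region carries a subcode of positive rate, and this subcode sometimes fails. This gives the bound of Section III. By the Brunn–Minkowski inequality no other shape is worse for a random code, which leads to the construction in Section IV. Very close to capacity, large planar regions with rough boundaries become the main source of errors. They are treated in Sections V and VI.

Define
$$E_0(s)=-\ln\sum_y\Big(\tfrac12W(y|0)^{\frac1{1+s}}+\tfrac12W(y|1)^{\frac1{1+s}}\Big)^{1+s}.$$
Let $E_{sp}(R)$ and $E_{rc}(R)$ be the suprema of $E_0(s)-sR\ln2$ over $s\ge0$ and over $0\le s\le1$, respectively. Both are positive and continuous on $(0,C)$. They agree above the critical rate $R_{cr}<C$, and both are asymptotic to $(C-R)^2/(2V)$ as $R\uparrow C$ [15]. We use three standard facts.

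**(F1)** If $\mathcal C$ contains linear subcodes $\mathcal C_i$ with disjoint supports, then $1-P(\mathcal C)\le\prod_i(1-P(\mathcal C_i))$. To see this, tell the decoder which coset of their direct sum was sent.

**(F2)** For $0<R'<C$ and $\eta>0$ there is $c>0$ such that every code of length $a\ge1$ and rate at least $R'$ has error probability at least $c\,e^{-a(E_{sp}(R')+\eta)}$. This is the sphere-packing bound [16]. Short lengths are absorbed in $c$, since any two words can be confused when $C<1$.

**(F3)** Let $\mathcal X$ be a set of words supported on a set $A$ of $a$ sites. Suppose each belongs to a random code with probability at most $2^{-m}$. Send the zero word, and consider the event that some codeword in $\mathcal X$ is at least as likely as zero. Given the output, this event has probability at most $2^{Z(A)-m}$, because the likelihood ratios of all words on $A$ sum to $2^{Z(A)}$. Its unconditional probability is at most $e^{-aE_{rc}(1-m/a)}$. Indeed, for $0\le s\le1$, Gallager's argument [15] and the symmetry of $W$ bound it by
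$$\mathbb E\Big[2^{-m}\sum_{x\in\mathbb F_2^A}\Big(\frac{W(Y_A|x)}{W(Y_A|0)}\Big)^{\frac1{1+s}}\Big]^s=2^{s(a-m)}e^{-aE_0(s)} .$$

## III. Bound Via Droplets

For $0<R\le C$ define
$$\alpha_{sp}(R)=\sup_{0<R'<R}\frac{\Big(\big(\frac{1-R'}{1-R}\big)^{1/d}-1\Big)^d}{E_{sp}(R')},\tag{3}$$
and define $\alpha_{rc}(R)\ge\alpha_{sp}(R)$ in the same way with $E_{rc}$. As $R\uparrow C$, both functions increase to their values at $C$. The function $\alpha_{rc}$ is continuous on $(0,C)$, because $E_{rc}$ is continuous and positive on $[0,C)$.

**Theorem 2 (Bound Via Droplets).** *Let $0<R<C$ and $0<\alpha<\alpha_{sp}(R)$. Every sequence of codes of rate at least $R$ and window volume at most $\alpha\ln n$ has $P(\mathcal C)\to1$.*

*Discussion:* (i) The bound does not depend on the shape of $K$.

(ii) Put $R=C$ in (3) and let $R'\uparrow C$. The numerator vanishes like $(C-R')^d$ and the denominator like $(C-R')^2$. Hence $\alpha_{sp}(C)$ and $\alpha_{rc}(C)$ are finite exactly when $d\ge2$.

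**Example 1 (The Line).** For $d=1$ and $R=C-\epsilon$, the choice $R'=C-2\epsilon$ gives $\alpha_{sp}(R)\ge(1+o(1))V/(2H\epsilon)$ as $\epsilon\to0$.

**Example 2 (The Plane).** For $d=2$, letting $R'\uparrow C$ gives
$$\alpha_{rc}(C)\ge\alpha_{sp}(C)\ge\frac V{2H^2}.\tag{4}$$

*Proof of Theorem 2.* By enlarging the window we may assume $N=\alpha\ln n$. Discard dependent checks, so that at most $(1-R)n$ remain. Choose $R'\in(0,R)$ and $v,\eta>0$ such that
$$(1-R)(1+v)^d\le1-R'-\eta,\qquad \alpha\,(E_{sp}(R')+\eta)<v^d .$$

For $x\in\mathbb R^d$, consider the *droplet* $x-(r/v)K$. Let $n_x$ be the number of code bits in it, and $m_x$ the number of checks that involve one of these bits. The codewords supported in the droplet form a subcode of dimension $k_x\ge n_x-m_x$.

A given bit lies in the droplet for a set of $x$ of volume $N/v^d$. A check supported in $a+rK$ meets the droplet only if $x\in a+rK+(r/v)K$. By convexity this set has volume $(1+v)^dN/v^d$. Therefore
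$$\int n_x\,dx=\frac{nN}{v^d},\qquad\int k_x\,dx\ge(R'+\eta)\int n_x\,dx .$$

Call $x$ *good* if $k_x>R'n_x$. Since $k_x\le n_x$, good points contribute at least a fraction $\eta$ of $\int n_x\,dx$. Also $n_x\le(1+o(1))N/v^d$ uniformly in $x$. So for large $n$ the good points have volume at least $\eta n/2$.

The droplets at $x$ and $x'$ intersect only if $x-x'\in(r/v)(K-K)$, a set of volume $O(N)$. A greedy choice thus gives at least $cn/N$ disjoint good droplets. By (F1) and (F2),
$$1-P(\mathcal C)\le\exp\Big(-\frac{cn}N\,e^{-(1+o(1))Nv^{-d}(E_{sp}(R')+\eta)}\Big).$$
This tends to zero by the choice of $v$ and $\eta$. ∎

## IV. Construction Via Brunn–Minkowski

**Theorem 3 (Fixed Rate).** *Let $0<R<C$ and $\alpha>\alpha_{rc}(R)$. There are codes of rate at least $R$ and window volume $\alpha\ln n$ with $P(\mathcal C)\to0$. Their variable and check degrees are bounded independently of $n$, and ML decoding takes time polynomial in $n$.*

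The degree bounds and the exponent of the polynomial depend on $R$ and $\alpha$. The next theorem gives cases in which Theorems 2 and 3 meet. Let $h$ denote the binary entropy function in nats.

**Theorem 4 (The BSC).** *Let $W$ be the BSC with crossover probability $p\in(0,\frac12)$. Suppose that $d=2$, or that $d\ge3$ and $p$ is sufficiently small in terms of $d$. Then $\alpha_{sp}=\alpha_{rc}$ on an interval $[R_0,C]$ with $R_0<C$. For $d=2$,*
$$\alpha_{sp}(C)=\alpha_{rc}(C)=\frac V{2H^2}=\frac{p(1-p)\ln^2\frac{1-p}p}{2h(p)^2}.$$

**Example 3 (Rate One-Half).** For $d=2$ and $p=0.11$ the constant is about $1.78$. With Euclidean wires $N=\pi r^2$. So the longest wire of the best capacity-achieving sequence is asymptotically about $0.75\sqrt{\ln n}$.

*Proof of Theorem 3.* Choose $\eta>0$ so small that $R_1=R+5\eta<C$ and $(1-\eta)\alpha>\alpha_{rc}(R_1)$.

*Cells.* Choose $c_K$ with $[-2,2]^d\subset c_KK$. For a large constant $\lambda$ put
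$$\kappa=\mathrm{vol}(\lambda K),\quad F=\mathbb Z^d\cap\big(\lambda K+(-1,1)^d\big),\quad b=\Big\lfloor\frac r{\lambda+c_K}\Big\rfloor,\quad M=b^d .$$
We take $\lambda$ so large that $F$ contains the origin and its neighbors, and that $\kappa M\ge(1-\eta)N$ for large $r$.

The *cell* $z\in\mathbb Z^d$ consists of the $M$ sites in $b(z+(-1,0]^d)$. For every $a\in\mathbb Z^d$, the cells in $a+F$ lie in $ba+rK$. So a check may use all of them.

For a finite nonempty set $U$ of cells, $a+F$ meets $U$ exactly when $a\in U-F$. We have
$$U+[0,1)^d-\lambda K\subset(U-F)+[0,1)^d.$$
The Brunn–Minkowski inequality $\mathrm{vol}(A+B)^{1/d}\ge\mathrm{vol}(A)^{1/d}+\mathrm{vol}(B)^{1/d}$ therefore gives
$$|U-F|\ge\big(|U|^{1/d}+\kappa^{1/d}\big)^d.\tag{5}$$

*The code on a tile.* A *tile* is a cube of cells $\Gamma=\{1,\dots,\ell\}^d$. Here $\ell$ is a constant such that $|\Gamma-F|\le(1+\eta)\ell^d$. We impose two kinds of checks.

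First, put on each cell a code with bounded degrees, at most $\eta M$ checks, and minimum distance at least $\gamma M$. Such codes exist for some $\gamma=\gamma(\eta)>0$ and all large $M$ [1].

Second, for each $a\in\Gamma-F$, add $\lceil(1-R-4\eta)M\rceil$ independent random checks. To form one, draw $t$ independent vectors for each cell in $(a+F)\cap\Gamma$ and add all of them modulo 2. Each vector is zero with probability $\frac12$, and is otherwise a uniformly chosen unit vector of its cell.

A word with relative weights $w_z$ on the cells satisfies such a check with probability $\frac12\big(1+\prod_z(1-w_z)^t\big)$. Suppose the word satisfies the cell codes and is nonzero somewhere in $a+F$. Then this probability is at most $\frac12(1+(1-\gamma)^t)$. For a large constant $t$, the word therefore passes all checks at $a$ with probability at most $2^{-(1-R_1)M}$.

*Error probability.* Classify the nonzero words that satisfy the cell codes by the set $U$ of cells on which they are nonzero. Let $k=|U|$ and
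$$R^{(k)}=1-(1-R_1)\big(1+(\kappa/k)^{1/d}\big)^d.\tag{6}$$
By (5), each word of class $U$ is a codeword with probability at most $2^{-(1-R^{(k)})kM}$.

If $R^{(k)}<0$, the class contains a codeword with probability at most $2^{R^{(k)}kM}\to0$. If $R^{(k)}\ge0$, the definition of $\alpha_{rc}$ gives $\kappa/k\le\alpha_{rc}(R_1)E_{rc}(R^{(k)})$. By (F3), the class then causes an error with probability at most
$$e^{-kME_{rc}(R^{(k)})}\le e^{-\kappa M/\alpha_{rc}(R_1)}.\tag{7}$$
The number of classes is bounded. By Markov's inequality, some realization has no codeword in any class with $R^{(k)}<0$ and has error probability $O(e^{-\kappa M/\alpha_{rc}(R_1)})$.

*Degrees and rate.* The random checks have degree at most $t|F|$. For large $M$ there are at most $1-R-3\eta$ of them per site. So at most a fraction $\eta$ of the bits lie in more than $t|F|/\eta$ of them. Force these bits to zero by checks of weight one, and delete them from the other checks. This gives a subcode with bounded degrees and rate at least $R+\eta$.

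Fill $\Lambda$ with disjoint copies of this tile and force the remaining $o(n)$ bits to zero. The rate is at least $R$, and
$$P(\mathcal C)=O\big(n\,e^{-(1-\eta)N/\alpha_{rc}(R_1)}\big)\to0.$$
A tile has $O(\ln n)$ bits, so exhaustive decoding of all tiles takes polynomial time. ∎

*Proof of Theorem 4.* Consider the ratio that defines $\alpha_{rc}(C)$. It suffices to show that its maximum over $R'\in[0,R_{cr}]$ is strictly less than $\alpha_{rc}(C)$. Indeed, the ratio increases with $R$, and $\alpha_{rc}(R)\uparrow\alpha_{rc}(C)$. So for $R$ near $C$ only rates $R'>R_{cr}$ matter, and there the two exponents agree.

Recall the form of $E_{rc}$ for the BSC [15]. Let $q_c=\sqrt p/(\sqrt p+\sqrt{1-p})$. For $p\le q\le q_c$ and $R'=1-h(q)/\ln2$, we have $E_{rc}(R')=\mathrm{KL}(q\|p)$ in nats. The value $q=q_c$ gives $R_{cr}$. Below this rate,
$$E_{rc}(R')=(1-R')\ln2-\ln\big(1+2\sqrt{p(1-p)}\big).$$

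*The case $d=2$.* In view of (4), all claims follow from
$$E_{rc}(R')>\frac{2H}V\big(\sqrt{1-R'}-\sqrt H\big)^2,\qquad0\le R'<C.\tag{8}$$
Write $q=\frac12(1-\sin2\phi)$ with $0\le\phi<\pi/4$, and let $\phi_p$ correspond to $q=p$. Put
$$\tau=\ln\frac{1-q}q,\qquad g(\phi)=-\frac d{d\phi}\sqrt{h(q)}=\tau\sqrt{\frac{q(1-q)}{h(q)}} .$$
For $R'=1-h(q)/\ln2$, the right side of (8) equals $2\big(\int_\phi^{\phi_p}g\big)^2/g(\phi_p)^2$.

Since $h(q)=q\tau-\ln(1-q)$, we have
$$\frac\tau{g^2}=\frac1{1-q}+\frac{-\ln(1-q)}q\cdot\frac1{(1-q)\tau}.$$
This increases with $q$, so $g^2/\tau$ increases with $\phi$. The ratio $\tau/\phi$ also increases, because $\tau$ vanishes at $\phi=0$ and $d\tau/d\phi=4/\cos2\phi$. Hence $g(\phi)/\sqrt\phi$ is increasing, and $g$ is strictly increasing.

For $p<q\le q_c$, the right side of (8) is therefore less than
$$2(\phi_p-\phi)^2=\iint_{p<x<y<q}\frac{dx\,dy}{\sqrt{x(1-x)\,y(1-y)}}\le\int_p^q\frac{q-x}{x(1-x)}\,dx=\mathrm{KL}(q\|p).$$
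This proves (8) on $[R_{cr},C)$.

At $R'=0$ we have $\phi=0$ and $\int_0^{\phi_p}g\le\frac23\phi_p\,g(\phi_p)$. So the right side of (8) is at most $\frac89\phi_p^2$, whereas $E_{rc}(0)=-2\ln\cos\phi_p\ge\phi_p^2$. On $[0,R_{cr}]$ the left side of (8) is affine and the right side is convex. The inequality thus holds on the whole interval.

*The case $d\ge3$.* Let $p\to0$. The choice $q=2p$ shows that $\alpha_{rc}(C)\ge c/p$, with $c$ independent of $p$. For $R'\le R_{cr}$ we have $(1-R')\ln2\ge h(q_c)$, and $h(q_c)/\sqrt p\to\infty$. Hence $E_{rc}(R')\ge\frac12(1-R')$ for small $p$. On $[0,R_{cr}]$ the ratio is then at most $2/H=o(1/p)$. ∎

## V. Bound Via Rough Contours

The droplets of Section III are fixed before the noise is drawn. In the plane we can do better near capacity by adapting the boundary of the region to the noise at many scales.

**Theorem 5 (Bound Via Rough Contours).** *Let $d=2$. There is $c_0>0$ with the following property. If $\epsilon\to0$ and $\epsilon\ge n^{-1/2}$, then every sequence of codes of rate at least $C-\epsilon$ and window volume at most $c_0\ln^{3/2}(1/\epsilon)$ has $P(\mathcal C)\to1$.*

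*Discussion:* The multiscale contour is of the kind used in minimax matching [12]. The use of small cores to keep the scales independent is borrowed from [14]. The additional difficulty here is that an individual code may distribute its checks very unevenly. We handle this by giving every site the same probability of lying in the region.

*Proof.* Let $T=16^J$ be the largest power of 16 with $T^4\le1/\epsilon$. Then $J=\Theta(\ln(1/\epsilon))$ and $T^4\le L$. Let $\varrho=\max\{1,\mathrm{diam}(rK)\}$. Discard dependent checks, and anchor each remaining check at one site of its support. Let $\mu(B)$ be the number of checks anchored in $B$.

*Good squares.* Pack $\lfloor L/T\rfloor^2$ disjoint squares of side $T$ into $\Lambda$. The mean of $\mu$ over these squares is at most
$$(H+\epsilon)T^2(1+O(T/L))\le HT^2+1.$$
By Markov's inequality, at least $cn/T^4$ of the squares $Q$ have $\mu(Q)\le HT^2+2$. We show that the subcode supported on each such square has error probability at least $c/T$. Then (F1) gives $1-P(\mathcal C)\le e^{-cn/T^5}\to0$.

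*The contour.* Identify $Q$ with $\{1,\dots,T\}^2$ and send a uniformly chosen word of its subcode. Let $\xi'$ be an independent copy of $\xi$, and let $\omega$ be an independent fair sign. Put $\theta=J^{-1/2}$ and $f_0\equiv T/2$.

For $k=0,\dots,J-1$, split $[0,T]$ into $8^k$ intervals of length $a_k=T8^{-k}$. The *core* $G_I$ of such an interval $I$ consists of the sites $(x,y)$ with $x$ in the middle half of $I$ and $|y-f_k(x)|\le\theta a_k/8$. Let $\sigma_I$ be the sign of $\xi(G_I)-\xi'(G_I)$, with ties broken by a fair coin. On $I$ set
$$f_{k+1}(x)=f_k(x)+\omega\sigma_I\,\theta\,\mathrm{dist}(x,\partial I).$$
Let $B=\{(x,y)\in Q:y\le f_J(x)\}$ if $\omega=1$, and let $B$ be the complement of this set in $Q$ if $\omega=-1$. For large $J$, all cores lie in $Q$ and $|G_I|\ge\theta a_k^2/16$.

On the middle half of $I$, step $k$ moves the curve by at least $\theta a_k/4$. All later steps together move it by at most $\theta a_k/14$, and later cores have half-height at most $\theta a_k/64$. Since $\frac14-\frac1{14}-\frac1{64}>\frac18$, the cores are pairwise disjoint. For the same reason, $G_I\subset B$ if $\sigma_I=1$, and $G_I\cap B=\emptyset$ otherwise.

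Each decision uses sites not examined before. So the signs $\omega\sigma_I$ are iid, fair, and independent of $\omega$. It follows that every site lies in $B$ with probability $\frac12$, and hence
$$\mathbb E\big[H|B|-\mu(B)\big]\ge-1.\tag{9}$$

Condition on $\omega$ and all the $\sigma_I$. This fixes $B$ and the cores. Outside the cores, $\xi_j$ still has mean zero. For a core $G$ with sign $\sigma$, the conditional mean of $\xi(G)$ is $\frac\sigma2\,\mathbb E|\xi(G)-\xi'(G)|$. Comparing second and fourth moments shows that the last expectation is at least $c\sqrt{|G|}$. Thus
$$\mathbb E\,\xi(B)\ge c\sum_{k<J}8^k\sqrt\theta\,a_k=cJ^{3/4}T.\tag{10}$$

The derivatives of the added tents are multiples of distinct Haar functions, so they are orthogonal. Hence $\int_0^T(f_J')^2=J\theta^2T=T$, and the graph of $f_J$ has length at most $\sqrt2\,T$.

Let $B^\circ$ consist of the sites of $B$ at distance more than $\varrho$ from $\mathbb Z^2\setminus B$. The length bound gives $|B\setminus B^\circ|=O(\varrho T)$. Every check that meets $B^\circ$ is anchored in $B$. If $c_0$ is small enough, (9) and (10) give, for large $J$,
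$$\mathbb E\big[Z(B^\circ)-\mu(B)\big]\ge cJ^{3/4}T-O(\varrho T)-1\ge3T .$$
The variable inside the expectation is at most $O(T^2)$. So it exceeds $2T$ with probability at least $c/T$.

*Decoding fails.* Fix one possible value of $B$, and put $A=B^\circ$ and $m=\mu(B)$. Condition on the input and output outside $A$. The input on $A$ is then uniform on at least $2^{|A|-m}$ words. For each output $y_A$, at most one of them is decoded correctly. If $Z(A)\ge m+2T$, then
$$W(y_A|x_A)\le2^{-m-2T}\prod_{j\in A}\big(W(y_j|0)+W(y_j|1)\big).$$
Summing over $y_A$ shows that correct decoding and $Z(A)\ge m+2T$ occur together with probability at most $2^{-2T}$.

The set $B$ has at most $2^{8^J}\le2^T$ possible values. So the subcode on $Q$ fails with probability at least $c/T-2^{-T}$, as required. ∎

## VI. Construction Via Concentration

Let $\psi(x)=\ln^{3/4}(x+1)$ for $d=2$, and $\psi(x)=\ln^{1/2}(x+1)$ for $d\ge3$.

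**Theorem 6 (Vanishing Gap).**

*(i) Let $d=2$ and $\alpha>\alpha_{rc}(C)$. There is $c_1$ such that, whenever $\epsilon\to0$ and $\epsilon\ge n^{-1/8}$, there are codes of rate at least $C-\epsilon$ and window volume $\alpha\ln n+c_1\ln^{3/2}(1/\epsilon)$ with $P(\mathcal C)\to0$.*

*(ii) Let $d\ge2$. There is $c_2$ such that, for all large $n=L^d$ and every integer $m\in[Hn/2,n]$, some code with at most $m$ checks and window volume $c_2\psi(n)^2$ satisfies*
$$P(\mathcal C)\le\mathbb E\min\{1,2^{Z(\Lambda)-m}\}+\frac1n.\tag{11}$$

*Discussion:* (i) Take $m=\lfloor(H+\epsilon)n\rfloor$. The right side of (11) tends to zero when $\epsilon\sqrt n\to\infty$. This gives the upper bound in (1) for $d\ge3$, and for $d=2$ when $\epsilon<n^{-1/8}$. Part (i) covers the other gaps in the plane. Theorems 2 and 5 give the lower bounds. Formula (2) follows from Theorems 2, 4 and 6(i).

(ii) The first term in (11) is a standard bound for unrestricted random codes [17]. At rate $C-a\sqrt{V/n}$ with $a$ fixed, it tends to the Gaussian tail $\Phi(-a)$, which is the best limit attainable by any codes [17]. So window volume of order $\ln n$ suffices for the optimal second-order rate when $d\ge3$, and order $\ln^{3/2}n$ suffices when $d=2$. Both orders are necessary, by Theorem 2 and by Theorem 5 with $\epsilon=n^{-1/4}$.

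The proof uses two published results. For a finite set $U\subset\mathbb Z^d$, let $\partial U$ be the set of lattice edges with exactly one end in $U$.

**(F4)** (Ding and Wirth [14, Proposition 2.2 and equation (11)].) For iid standard Gaussians $g_z$ on $\{1,\dots,\ell\}^2$,
$$\mathbb E\max_{U\ne\emptyset}\frac{|g(U)|}{|\partial U|}\le c\ln^{3/4}(\ell+1).$$
They treat connected sets. The general case follows by splitting $U$ into components.

**(F5)** (Klein and Rio [18, Theorem 1.1].) Let $S$ be the maximum of finitely many linear forms in independent centered variables. Suppose every summand is at most $\beta$ in absolute value and every form has variance at most $\sigma^2$. Then for $x>0$,
$$\mathbb P\{S\ge\mathbb ES+x\}\le\exp\Big(-\frac{x^2}{2\sigma^2+4\beta\,\mathbb ES+3\beta x}\Big).$$

For a set $U$ of cells, $Z(U)$ and $\xi(U)$ denote sums over all sites in these cells.

**Lemma 7.** *Let $d\ge2$. Let $\Gamma=\{1,\dots,\ell\}^d$ index disjoint cells of at most $2^dM$ sites each, and put $S=\max_{\emptyset\ne U\subset\Gamma}|\xi(U)|/|\partial U|$. Then $\mathbb ES\le c\sqrt M\,\psi(\ell)$.*

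*Proof.* Let $d=2$. The quantity $S$ is a seminorm of the independent, bounded, centered variables $\xi_j$. By symmetrization and contraction, we may replace them by standard Gaussians at the cost of a constant factor. Adding independent Gaussians so that every cell has variance $4M$ can only increase the expectation. Now apply (F4).

Let $d\ge3$. Extend the cell sums by zero outside $\Gamma$. Let $S_0$ be the maximum of $|\xi(D)|/\sqrt{|D|}$ over dyadic cubes $D\subset\mathbb Z^d$. These cubes have at most $2\ell^d$ distinct nonempty intersections with $\Gamma$. So Hoeffding's inequality gives $\mathbb ES_0\le c\sqrt{M\ln(\ell+1)}$.

Let $\Pi_k$ denote averaging over dyadic cubes of side $2^k$. Then $1_U=\sum_{k\ge0}(\Pi_k-\Pi_{k+1})1_U$. The $k$th term is constant on the cubes of side $2^k$. Its $\ell^1$ norm is at most $c2^k|\partial U|$, because a unit shift changes $1_U$ by at most $|\partial U|$ in $\ell^1$. Therefore
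$$|\xi(U)|\le c\,|\partial U|\,S_0\sum_{k\ge0}2^{k(1-d/2)},$$
and the series converges. ∎

*Proof of Theorem 6(i).* Fix a small $\eta>0$, and take $\kappa$, $F$, $b$, $M$ and the cells as in the proof of Theorem 3. Use tiles with $\ell=\lceil\epsilon^{-2}\rceil$. Note that $\ln\ell=o(M)$.

Omit the cell codes. At each $a=(a_1,a_2)\in\Gamma-F$, place
$$m_a=\lfloor HMa_1\rfloor-\lfloor HM(a_1-1)\rfloor$$
checks, chosen independently and uniformly among all checks on the cells of $(a+F)\cap\Gamma$. A tile then has $H+O(1/\ell)$ checks per site. Filling $\Lambda$ with tiles leaves a fraction $O(\ell b/L)=o(\epsilon)$ of the sites, which we force to zero. So the rate is at least $C-\epsilon$.

For nonempty $U\subset\Gamma$, put $\nu(U)=|U-F|-|U|$. Inequality (5) and the choice of $F$ give
$$\nu(U)\ge2\sqrt{\kappa|U|},\qquad\nu(U)\ge|\partial U|/4.\tag{12}$$
The rounding in $m_a$ loses less than one check on each horizontal run of $U$, and less than one on each further cell of $U-F$. Hence a word that is nonzero exactly on the cells of $U$ is a codeword with probability $2^{-m(U)}$, where
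$$m(U)\ge HM|U|+(HM-5)\,\nu(U).\tag{13}$$
Let $k_0$ be a large constant.

*Small sets.* There are $e^{o(M)}$ sets $U$ with $|U|<k_0$. For these, (13) gives $m(U)\ge HM|U-F|-O(1)$. So the analysis in (6) and (7) applies with $R_1=C$, up to constant factors. With probability $1-o(1)$, none of these classes with $R^{(k)}<0$ contains a codeword. The other small classes contribute at most $e^{o(M)}e^{-\kappa M/\alpha_{rc}(C)}$ to the mean error probability.

*Large sets.* Let $S'=\max_{|U|\ge k_0}\xi(U)/\nu(U)$. By (12) and Lemma 7, we have $\mathbb ES'\le\eta HM$ if $c_1$ is large enough. By (12) again, (F5) applies with
$$\sigma^2=\frac{VM}{4\kappa},\qquad\beta=\frac{\|\xi_j\|_\infty}{2\sqrt{\kappa k_0}} .$$
Take $x=(1-2\eta)HM$, and take $k_0$ so large that $7\beta\le\eta V/(2\kappa)$. Then
$$\mathbb P\{S'\ge(1-\eta)HM\}\le\exp\Big(-\frac{(1-2\eta)^2}{1+\eta}\,\frac{2H^2}V\,\kappa M\Big)\le e^{-(1-5\eta)\kappa M/\alpha_{rc}(C)},$$
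where the last step uses (4).

Suppose that $S'<(1-\eta)HM$. By (F3) and (13), a large class $U$ causes an error with conditional probability at most $2^{-(\eta HM-5)\nu(U)}$. A finite set is determined by its boundary, so at most $(5\ell^2)^{4\nu}=2^{o(M)\nu}$ sets have $\nu(U)=\nu$. Summing over $\nu\ge2\sqrt{\kappa k_0}$ gives at most $2^{-\eta HM\sqrt{\kappa k_0}}$. For large $k_0$ this is below $e^{-\kappa M/\alpha_{rc}(C)}$.

By Markov's inequality, some tile code has error probability at most $e^{-(1-6\eta)\kappa M/\alpha_{rc}(C)}$. Using it on every tile gives
$$P(\mathcal C)\le n\,e^{-(1-7\eta)N/\alpha_{rc}(C)} .$$
This tends to zero if $\eta$ was chosen small enough. ∎

*Proof of Theorem 6(ii).* Here we cannot afford extra checks along the boundary, so we use a single tile and distribute exactly $m$ checks over it.

Choose $b=\Theta(r)$ so that a cube of side $6b$ fits in a translate of $rK$. Put $M=b^d$ and $\ell=\lfloor L/b\rfloor$. Cut each axis into $\ell$ intervals with lengths between $b$ and $2b$. This partitions $\Lambda$ into cells indexed by $\Gamma$. For $U\subset\Gamma$, let $n(U)$ be its number of sites, and let $e(U)$ be the number of lattice edges between $U$ and $\Gamma\setminus U$.

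Order the cells along a Hamiltonian path of $\Gamma$. Assign checks to cells so that each initial segment $U$ of the path receives $\lfloor m\,n(U)/n\rfloor$ of them. Each check is independent and uniformly random on its own cell and the adjacent cells.

Let $U$ be a nonempty proper subset of $\Gamma$. It forms at most $e(U)$ runs along the path, and it has at least $e(U)/(2d)$ outside neighbors. So, for a constant $c_3$ and large $M$, the number of checks whose range meets $U$ is at least
$$\frac mn\,n(U)+2c_3M\,e(U).\tag{14}$$

We claim that, with $S$ as in Lemma 7,
$$\Big|Z(U)-\frac{n(U)}nZ(\Lambda)\Big|\le c_4\,S\,e(U).\tag{15}$$
Neither side changes if $U$ is replaced by its complement, so assume $|U|\le\ell^d/2$. The edge-isoperimetric inequality for the grid then gives $|U|\le\ell\,e(U)$. An axis-parallel line of $\Gamma$ that meets $U$ either lies in $U$ or contains an edge counted by $e(U)$. It follows that $|\partial U|\le(3+2d)e(U)$.

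On the left of (15) we may replace $Z$ by $\xi$. The claim now follows from
$$|\xi(U)|\le S|\partial U|,\qquad|\xi(\Lambda)|\le2d\ell^{d-1}S,\qquad\frac{n(U)}n\le\frac{2^d|U|}{\ell^d}.$$

Since $|U|\le|\partial U|^2$ for $d\ge2$, fact (F5) applies to $S$ with $\sigma^2=O(M)$ and $\beta=O(1)$. If $c_2$ is large, Lemma 7 gives $c_4\mathbb ES\le c_3M/2$, and hence
$$\mathbb P\{c_4S>c_3M\}\le e^{-cM}\le\frac1{2n}.$$

Suppose that $c_4S\le c_3M$ and $Z(\Lambda)\le m$. Classify nonzero words by their nonzero cells as before. By (F3), (14) and (15), a proper class $U$ causes an error with conditional probability at most $2^{-c_3Me(U)}$. A subset of $\Gamma$ is determined up to complement by its cut edges. So, for large $c_2$, all proper classes together contribute at most
$$2\big((1+2^{-c_3M})^{dn}-1\big)\le\frac1{2n}.$$
The class $U=\Gamma$ contributes at most $2^{Z(\Lambda)-m}$. When $Z(\Lambda)>m$, we bound the error probability by one. Thus (11) holds on average over the checks, and therefore for some code. ∎

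## VII. Discussion and Open Questions

Two effects limit a code with short wires. The first is a rare burst of noise on one convex droplet. It sets the scale $\ln n$ and, for the BSC in the plane, the constant $V/(2H^2)$. The second is the typical noise in a large region with a rough boundary. In the plane this effect takes over once $\ln(1/\epsilon)$ exceeds the order $\ln^{2/3}n$. In higher dimensions it never changes the order of the window volume.

We have not determined the constant for every channel and rate. Theorems 2 and 3 agree when the supremum defining $\alpha_{rc}$ is approached above the critical rate. Otherwise they involve the low-rate reliability function of block codes, which is not known in general. The constant is also open in the plane when $\ln(1/\epsilon)$ has order $\ln^{2/3}n$ or larger.

The lower bounds hold for every decoder, but the constructions use ML decoding. The codes of Theorem 6 have growing check degrees, as Gallager's bound requires, and we give no efficient decoder for them. It would be interesting to know whether the coefficient of $\ln n$ remains bounded near capacity when the decoder is restricted to belief propagation over the same short wires.

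## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[3] S. Kudekar and R. Urbanke, "Lower bounds on the rate-distortion function of individual LDGM codes," arXiv preprint, Apr. 2008.

[4] A. Mazumdar, V. Chandar, and G. W. Wornell, "Update-efficiency and local repairability limits for capacity approaching codes," arXiv:1305.3224, 2013.

[5] K. Ganesan, P. Grover, J. Rabaey, and A. Goldsmith, "On the total power capacity of regular-LDPC codes with iterative message-passing decoders," *IEEE J. Sel. Areas Commun.*, vol. 34, 2016.

[6] C. G. Blake and F. R. Kschischang, "On the VLSI energy complexity of LDPC decoder circuits," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[7] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inform. Theory*, vol. 13, 1967.

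[8] G. D. Forney, Jr., "Convolutional codes II: Maximum-likelihood decoding," *Inform. Control*, vol. 25, 1974.

[9] S. Bravyi, D. Poulin, and B. Terhal, "Tradeoffs for reliable quantum information storage in 2D systems," *Phys. Rev. Lett.*, vol. 104, 2010.

[10] Y. Imry and S.-k. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[11] M. J. Gullans, S. Krastanov, D. A. Huse, L. Jiang, and S. T. Flammia, "Quantum coding with low-depth random circuits," *Phys. Rev. X*, vol. 11, 2021.

[12] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[13] P. W. Shor and J. E. Yukich, "Minimax grid matching and empirical measures," *Ann. Probab.*, vol. 19, 1991.

[14] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," arXiv:2011.08768, version of July 2022.

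[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[16] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inform. Control*, vol. 10, 1967.

[17] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[18] T. Klein and E. Rio, "Concentration around the mean for maxima of empirical processes," *Ann. Probab.*, vol. 33, 2005.
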